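# Signed Cartesian Cells: Transferring Exact Speed-ups to Approximate Model Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based and hashing-based counters process about $\varepsilon^{-2}$ solutions one at a time. We show that this cost can be avoided whenever solutions can be counted in Cartesian products polynomially faster than by enumeration. For any function of $n$ independent finite-valued variables and any fixed $r$, we build an unbiased estimator from $rs$ samples. It is a signed sum of averages over polynomially many products of at most $r$ lists of length $s$. Its variance is at most $n^{r-1}$ times that of the mean of $s^r$ independent samples.

As a consequence, a binary constraint satisfaction problem with solution density $\rho>0$ can be counted within a factor $1+\varepsilon$ in time $\mathrm{poly}\cdot(\rho\varepsilon^2)^{-0.791}$, for arbitrary domains, weights and constraint graphs. For linear equations together with a fixed number of linear inequalities, the exponent is arbitrarily close to $1/2$. We also prove that, over large domains, negative coefficients are necessary. We obtain no polynomial gain for general CNF formulas.

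## 1 Introduction

In *model counting* we ask how many assignments satisfy a set of constraints. Equivalently, we ask for the probability $\rho$ that a random assignment is a solution. Exact answers are usually intractable, so one settles for a *probably approximately correct* (PAC) answer: an estimate within a factor $1+\varepsilon$, with probability at least $1-\delta$.

There are two general-purpose methods. Monte Carlo sampling tests about $1/(\rho\varepsilon^2)$ assignments. ApproxMC [9, 24] cuts out a random *cell* with XOR constraints, lists up to $\mathsf{thresh}=\Theta(\varepsilon^{-2})$ solutions in it, and takes the median of $t$ runs. Both methods are correct for the same reason: the number of solutions found has variance at most its mean. Lei, Takisaka, Peng and Xiao [20] minimized $t\times\mathsf{thresh}$ over all parameters that their correctness argument admits, and gained a constant factor.

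**A problem of concern: the cost of a cell.** The objective $t\times\mathsf{thresh}$ charges for every solution in a cell. Yet the estimator uses only the *number* of these solutions. For several kinds of constraints, exact algorithms find such a number polynomially faster than enumeration, for example by meet-in-the-middle [17] or by matrix multiplication [21, 23]. Running such an algorithm on a cell would improve the exponent of $1/\varepsilon$, which no choice of $t$ and $\mathsf{thresh}$ in [20] can do.

The obstacle is the shape of the cell. Eliminating the XOR constraints replaces each variable by a parity, so pairwise and integer-linear constraints lose their form. A Cartesian product of lists preserves that form, but its points are strongly correlated. A product of $r$ random lists of length $s$ has $s^r$ points, and is in general only as accurate as about $s$ samples.

**Contribution.** We remove this obstacle as follows.

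> *Cut $r$ groups of random assignments into pieces and recombine the pieces into Cartesian cells. Add the averages over these cells, with signs, for all positions of the cuts. Every error term that involves fewer than $r$ groups cancels.*

- **An exact variance formula (Theorem 4.3).** For every function and every product distribution on finite domains, the estimator is unbiased and its variance is an explicit multiple of $s^{-r}$.
- **A transfer theorem (Theorem 5.2).** Suppose that Cartesian cells of volume $V$ can be counted exactly in time $\mathrm{poly}\cdot V^{\alpha}$. Then the accuracy of $N$ independent samples costs $\mathrm{poly}\cdot N^{\alpha}$.
- **Faster counters (Corollaries 5.4 and 5.5).** These are listed in Table 1.
- **Limits (Section 6).** Nonnegative combinations of Cartesian cells gain almost nothing over large domains. Lowering the exponent in the first row of Table 1 would give faster clique detection.

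| Problem | Sampling | This paper |
|---|---|---|
| Pairwise constraints, density $\rho>0$ | $(\rho\varepsilon^2)^{-1}$ | $(\rho\varepsilon^2)^{-\omega/3-\gamma}$ |
| Linear equations and $d$ inequalities, density $\rho>0$ | $(\rho\varepsilon^2)^{-1}$ | $(\rho\varepsilon^2)^{-1/2-\gamma}$ |
| Complex pairwise factors of modulus at most 1, additive error | $\varepsilon^{-2}$ | $\varepsilon^{-2\omega/3-\gamma}$ |
| Union of events on pairs of variables, any density | $\varepsilon^{-2}$ [18] | $\varepsilon^{-2\omega/3-\gamma}$ |
| Knapsack with $d$ constraints, any density | $\varepsilon^{-2}$ [13] | $\varepsilon^{-1-\gamma}$ |

*Table 1. Running times, omitting $\log(2/\delta)$ and a polynomial in the input size. The constants $d$ and $\gamma>0$ are fixed, and $\omega<2.372$ is the matrix multiplication exponent [2]. Thus $2\omega/3<1.582$.*

The exponents do not depend on the number of variables, the domain size, the degree of the constraint graph or the strength of the interactions. The omitted polynomials are larger than those of sampling, so the gain begins once the number of samples exceeds a fixed polynomial in the input size. Our results are theoretical, and they do not reduce the number of SAT calls made on a general CNF formula.

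## 2 Preliminaries

**Instances and PAC counters.** An *instance* $F$ specifies domains $\Omega_1,\dots,\Omega_n$ of size at most $q$, a distribution $\mu_i$ with positive rational probabilities on each $\Omega_i$, and a function $f:\prod_i\Omega_i\to\mathbb C$. Under $\mu=\prod_i\mu_i$, put
$$\rho=\mathsf E[f],\qquad \sigma^2=\mathsf E|f-\rho|^2 .$$
In model counting, $f$ is the indicator of the solution set. Whenever $0\le f\le1$ we have $\sigma^2\le\rho$. A *$(1+\varepsilon)$-approximation* of $\rho$ is a number in $[\rho/(1+\varepsilon),(1+\varepsilon)\rho]$. Throughout, $\varepsilon,\delta\in(0,1]$.

We write $|F|\ge\max\{n,q\}$ for the input length and $\mathrm{poly}$ for $|F|^{O(1)}$. The real and imaginary parts of every value of $f$ are rationals of length $\mathrm{poly}$. Running time counts arithmetic operations, comparisons and draws from the $\mu_i$.

**Orthogonal decomposition.** Let $\mathsf E_i$ be the operator that averages over coordinate $i$. For each $i$, fix a real orthonormal basis $\phi_{i,0}=1,\phi_{i,1},\dots$ of $L^2(\mu_i)$. The products $\phi_\beta(x)=\prod_i\phi_{i,\beta_i}(x_i)$ form an orthonormal basis of $L^2(\mu)$. Write $f=\sum_\beta\hat f(\beta)\phi_\beta$ and $S(\beta)=\{i:\beta_i\ne0\}$, and put
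$$W_k=\sum_{|S(\beta)|=k}|\hat f(\beta)|^2 .$$
Then $\hat f(0)=\rho$ and $\sum_{k\ge1}W_k=\sigma^2$. The basis is used only in the analysis.

**Cartesian cells.** An *$(r,s)$-cell* is a product $K=X_1\times\dots\times X_k$ with $k\le r$. Here $[n]$ is divided into consecutive, possibly empty, intervals $I_1,\dots,I_k$, and $X_j$ is a nonempty list of at most $s$ assignments to $I_j$. Repeated entries count with multiplicity. Put
$$\mathsf{Cnt}(K)=\sum_{x\in K}f(x),\qquad \mathsf{Avg}(K)=\frac{\mathsf{Cnt}(K)}{|X_1|\cdots|X_k|}.$$
When counting a cell we may assume $k=r$, by adding empty intervals with one-entry lists.

**Medians.** Suppose that a real estimator lies in an interval with probability at least $3/4$. By Hoeffding's inequality, the median of an odd number $t$ of independent copies lies in that interval with probability at least $1-e^{-t/8}$.

## 3 Approximate Counting as Exact Counting on Cells

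> **Key Problem.** Can polynomially many exact counts of $(r,s)$-cells estimate $\rho$ as accurately as $s^r$ independent samples, up to a factor $\mathrm{poly}$ in the variance?

One cell is not enough. If $f$ depends only on $I_1$, the other lists contribute nothing and the variance is $\sigma^2/s$. We could correct this error if we knew the conditional expectation of $f$ given each interval, but computing those is again a counting problem. What we can afford is to average over a *single* variable, which takes at most $q$ evaluations. It turns out that this suffices.

Consider $r=2$. For independent samples $x$ and $y$, let
$$H(x,y)=f(x)+\sum_{c=1}^n(\mathsf E_cf-f)(x_1,\dots,x_c,y_{c+1},\dots,y_n).$$
Each term of the sum has mean zero, so $H$ is unbiased. For example, let $f=x_1x_2x_3$ on uniform signs. Then
$$H=x_1x_2x_3-x_1y_2y_3-x_1x_2y_3-x_1x_2x_3=-(x_1)(y_2y_3)-(x_1x_2)(y_3).$$
The term that depends only on $x$ has cancelled. Each remaining term is a centred function of $x$ times a centred function of $y$. Averaging $H$ over $s$ choices of $x$ and $s$ choices of $y$ therefore gives variance $2/s^2$. For each $c$, the points at which $f$ is evaluated form a few Cartesian cells.

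The next section extends this cancellation to all $f$ and all $r$. Pairwise constraints will need $r=3$.

## 4 Technical Details and Soundness

**The estimator.** Draw independent samples $x^{j,a}\sim\mu$ for $j\in[r]$ and $a\in[s]$.

**Definition 4.1 (signed cells).** A *pattern* $\pi$ consists of cuts $1\le c_1<\dots<c_k\le n$, with $0\le k<r$, and labels $v_j\in\Omega_{c_j}\cup\{*\}$. Put $c_0=0$, $c_{k+1}=n$ and $I_j=\{c_{j-1}+1,\dots,c_j\}$.

The cell $K_\pi$ is $X_1\times\dots\times X_{k+1}$, where $X_j$ lists the restrictions of $x^{j,1},\dots,x^{j,s}$ to $I_j$. If $j\le k$ and $v_j\ne*$, coordinate $c_j$ of every entry of $X_j$ is overwritten by $v_j$.

The coefficient of $\pi$ is $w_\pi=\prod_{j=1}^k\mu_{c_j}(v_j)$, with the convention $\mu_c(*)=-1$. The estimator is
$$Z=\sum_\pi w_\pi\,\mathsf{Avg}(K_\pi).\tag{1}$$

There are at most $(1+n(q+1))^{r-1}$ patterns. Neither the cells nor the coefficients depend on $f$.

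**The cancellation argument.** Let $C=\{c_1<\dots<c_k\}$ with $k<r$. Given assignments $y^1,\dots,y^r$, let $y_C$ be the assignment that agrees with $y^j$ on $I_j$ for $j=1,\dots,k+1$. Put $\Delta_C=\prod_{c\in C}(\mathsf E_c-\mathrm{Id})$ and
$$H_f(y^1,\dots,y^r)=\sum_{C\subseteq[n],\ |C|<r}(\Delta_Cf)(y_C).\tag{2}$$
We will see that $Z$ is the average of $H_f$ over the $s^r$ ways of taking one sample from each group.

A *$k$-splitting* of $\beta\ne0$ is a tuple $(\beta^1,\dots,\beta^k)$ of nonzero indices with sum $\beta$, such that every element of $S(\beta^j)$ is smaller than every element of $S(\beta^{j+1})$. There are $\binom{|S(\beta)|-1}{k-1}$ of them.

**Lemma 4.2 (cancellation).** *We have $H_{\phi_0}=1$. For $\beta\ne0$,*
$$H_{\phi_\beta}(y^1,\dots,y^r)=(-1)^{r-1}\sum_{(\beta^1,\dots,\beta^r)}\ \prod_{j=1}^r\phi_{\beta^j}(y^j),$$
*where the sum is over the $r$-splittings of $\beta$.*

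Every surviving error term has a centred factor from each of the $r$ groups. This determines the variance.

**Theorem 4.3 (soundness of signed cells).** *For every instance and all integers $r,s\ge1$, the estimator (1) satisfies $\mathsf E[Z]=\rho$ and*
$$\mathsf E|Z-\rho|^2=\frac1{s^r}\sum_{k=r}^n\binom{k-1}{r-1}W_k\ \le\ \frac{n^{r-1}\sigma^2}{s^r}.$$

For $r=1$ this is ordinary Monte Carlo. All proofs are in the Appendix.

## 5 Building the Counter in Two Steps

We first reduce approximate counting to counting cells. We then count the cells for two classes of constraints.

### 5.1 Problem Reduction

**Definition 5.1 (cell exponent).** A class of instances *has cell exponent* $\alpha>0$ if, for some constant integer $r\ge1/\alpha$, a deterministic algorithm computes $\mathsf{Cnt}(K)$ for every instance in the class and every $(r,s)$-cell in time $\mathrm{poly}\cdot s^{\alpha r}$.

Enumeration gives $\alpha=1$ whenever $f$ can be evaluated in polynomial time. Like ApproxMC, our counter has a core and an outer loop.

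**Algorithm 1.** $\mathsf{Core}(F,N)$

1. Set $s=\lceil(n^{r-1}N)^{1/r}\rceil$ and draw the $rs$ samples.
2. Count every cell $K_\pi$ exactly.
3. Return $Z$ as in (1).

**Algorithm 2.** $\mathsf{SignedMC}(F,\varepsilon,\delta)$. For $k=0,1,2,\dots$:

1. Set $g=2^{-k}$, and let $t$ be the least odd integer with $t\ge8\ln(2^{k+1}/\delta)$.
2. Let $Y_k$ be the median of $t$ independent runs of $\mathsf{Core}(F,\,64/(g\varepsilon^2))$.
3. If $Y_k\ge g$, return $Y_k$.

**Theorem 5.2 (transfer).** *Let $F$ belong to a class with cell exponent $\alpha$.*

*(a) For every $N\ge1$, $\mathsf{Core}(F,N)$ runs in time $\mathrm{poly}\cdot N^\alpha$. It returns an unbiased estimate of $\rho$ with variance at most $\sigma^2/N$.*

*(b) Suppose $0\le f\le1$ and $\rho>0$. With probability at least $1-\delta$, $\mathsf{SignedMC}$ returns a $(1+\varepsilon)$-approximation of $\rho$ within time*
$$\mathrm{poly}\cdot(\rho\varepsilon^2)^{-\alpha}\log(2/\delta).$$

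The algorithm does not need to know $\rho$.

### 5.2 Counting a Cell

Fix a constant $d\ge0$, and write $[\,\cdot\,]$ for an indicator.

A *pairwise instance* has the form
$$f(x)=\prod_{i\le j}\psi_{ij}(x_i,x_j)\cdot\prod_{e=1}^d[Q_e(x)\le\theta_e],\qquad Q_e(x)=\sum_{i\le j}Q_{e,ij}(x_i,x_j).$$
The $\psi_{ij}$ are explicit complex tables. The $Q_{e,ij}$ are tables of nonnegative integers written in unary. Already with $d=0$, this covers binary constraint satisfaction, pairwise Markov random fields, and induced copies of an $n$-vertex pattern in a $q$-vertex graph.

In a *linear instance*, $f$ is the indicator of any number of equations $\sum_ia_i(x_i)=b$ and at most $d$ inequalities $\sum_ia_i(x_i)\le b$. Each constraint has its own integer tables, written in binary. An equation may be taken modulo an integer, so XOR constraints are included.

**Lemma 5.3.** *For every fixed $d$ and $\gamma>0$, pairwise instances have cell exponent $\omega/3+\gamma$, and linear instances have cell exponent $1/2+\gamma$.*

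The algorithms behind this lemma are classical [4, 17, 21, 23]. Substituting them into Theorem 5.2 gives our main algorithmic result.

**Corollary 5.4.** *Fix $d$ and $\gamma>0$. Let $\alpha=\omega/3+\gamma$ for pairwise instances and $\alpha=1/2+\gamma$ for linear instances. An unbiased estimate of $\rho$ with variance at most $\sigma^2/N$ can be computed in time $\mathrm{poly}\cdot N^\alpha$. If $0\le f\le1$ and $\rho>0$, then with probability at least $1-\delta$ a $(1+\varepsilon)$-approximation is computed within time $\mathrm{poly}\cdot(\rho\varepsilon^2)^{-\alpha}\log(2/\delta)$.*

### 5.3 Comparison with Conventional Bounds

For a pairwise instance with domains of size $q$, the two conventional costs are $1/(\rho\varepsilon^2)$ for sampling and about $(q^n)^{\omega/3}$ for exact counting. Corollary 5.4 obtains both savings at once. For linear instances, it comes within $\gamma$ in the exponent of the cost $1/(\varepsilon\sqrt\rho)$ of quantum amplitude estimation [5].

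For the following problems the density disappears from the bound.

**Corollary 5.5 (approximation schemes).** *Fix $d$ and $\gamma>0$. Each of the following can be computed with probability at least $1-\delta$.*

*(a) An estimate of $\rho$ with additive error $\varepsilon$, for a pairwise instance with all $|\psi_{ij}|\le1$, in time $\mathrm{poly}\cdot\varepsilon^{-2\omega/3-\gamma}\log(2/\delta)$.*

*(b) A $(1+\varepsilon)$-approximation of $\Pr[\exists\,i<j:(x_i,x_j)\in R_{ij}]$, for explicit relations $R_{ij}\subseteq\Omega_i\times\Omega_j$, in the same time.*

*(c) A $(1+\varepsilon)$-approximation of the number of $x\in\{0,1\}^n$ that satisfy $d$ constraints $\sum_ia_{ei}x_i\le b_e$, with nonnegative integer data in binary, in time $\mathrm{poly}\cdot\varepsilon^{-1-\gamma}\log(2/\delta)$.*

Part (a) includes the amplitudes of quantum circuits that consist of diagonal one- and two-qubit gates between two layers of Hadamard gates. Such an amplitude equals $\mathsf E_x[(-1)^{x\cdot y}D(x)]$, where $y$ is the output string and $D(x)$ is the product of the diagonal entries.

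**Answering Key Problem.** The answer is affirmative for every fixed $r$, every function and every product distribution on finite domains. The form of the constraints affects only the time needed to count a cell.

## 6 Limits of the Approach

One might hope to replace (1) by an ordinary average over well-chosen cells. This fails even if the cells are correlated and their blocks need not be intervals.

**Proposition 6.1 (signs are necessary).** *Let $r,P,s\ge1$ be integers and $0<\gamma\le1$. Let $\mu$ be uniform on $[q]^n$, where $q\ge2(er)^{1+1/\gamma}$ and $n\ge r(1+\ln(Ps))$. Let $\nu$ be a random probability measure, chosen without reference to $f$, that is a mixture of at most $P$ components. Suppose each component is a product over some partition of $[n]$ into at most $r$ blocks, with every factor supported on at most $s$ points. Then some $f(x)=\prod_i\psi_i(x_i)$ with $\pm1$-valued factors satisfies*
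$$\mathsf E\Big(\sum_x\nu(x)f(x)-\rho\Big)^2\ge\frac{(Ps)^{-1-\gamma}}{2er}.$$

For $n=\Theta(\log s)$ and $P=n^{O(1)}$, this lower bound is $s^{-1-\gamma-o(1)}$. Signed cells achieve $s^{-r+o(1)}$.

Next, the best possible exponent in Theorem 5.2(b) lies between the exponents for detecting and for counting cliques.

**Proposition 6.2.** *Fix $h\ge2$, and consider conjunctions of explicitly tabulated constraints on at most $h$ variables each.*

*(a) Suppose that $r$-cliques in $\ell$-vertex $h$-uniform hypergraphs can be counted deterministically in time $O(\ell^{\alpha r})$, for some $r\ge h$ with $\alpha r\ge h$. Then this class has cell exponent $\alpha$.*

*(b) Suppose that some algorithm achieves the guarantee of Theorem 5.2(b) for this class with exponent $\alpha$. Then, for every fixed $k\ge h$, $k$-cliques in such hypergraphs can be detected in randomized time $O(\ell^{\alpha k+b})$, where $b$ does not depend on $k$.*

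For $h=2$, an exponent below $\omega/3$ would therefore beat the clique algorithm of Nešetřil and Poljak [21] for large $k$. This concerns the joint exponent of $1/(\rho\varepsilon^2)$. We do not prove that $2\omega/3$ is optimal for $1/\varepsilon$ alone.

## 7 Related Works

**Sampling and hashing.** At constant confidence, estimating a mean from black-box samples takes on the order of $1/(\rho\varepsilon^2)$ samples [11]. A factor $\varepsilon^{-2}$ is also necessary for black-box union estimation [6], and it appears in recent DNF counters [7] and in ApproxMC [9, 20, 24]. Our cells contain that many points, but the algorithm does not visit them individually. Reductions from approximate counting to decision [8, 12] also use product-shaped subinstances, and [8] speeds up clique counting when cliques are plentiful. These reductions pay at least a factor $\varepsilon^{-2}$.

**Faster rates in special cases.** Anand et al. [3] obtain subquadratic bounds for certain bounded-degree spin systems with decay of correlations. For a single knapsack constraint, nearly linear dependence on $1/\varepsilon$ is known, even deterministically [14]. The scheme in [14] for $d$ constraints has an exponent of $1/\varepsilon$ that grows with $d$. A recent preprint [25] reports subexponential exact counting for Boolean formulas of fixed width. We do not use it, and we assume no hardness hypothesis.

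**Origins of the estimator.** The fast convergence of fully degenerate statistics belongs to the classical theory of U-statistics begun by Hoeffding [16]. Unsigned product estimators, whose variance is in general of order $1/s$, are studied in [19]. Two other constructions are closest to ours.

- The debiasing protocol of Gopalan, Meka, Raghavendra, Singhal and Wigderson [15] attains variance $O(s^{-2})$ in a two-party communication problem. It corresponds to $n=r=2$ in (2), and it uses exact averages over each party's whole input.
- A signed sum over cuts, with one exact step at each cut, is the algebraic form of Richardson iteration in space-bounded derandomization [1, 10, 22]. There the error is bounded through matrix norms, for branching programs of limited width.

We use an independent empirical distribution for each factor, which allows an analysis with no restriction on width. To our knowledge, the variance formula for general $n$ and $r$, the transfer theorem and the resulting running times are new.

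## 8 Conclusion

A cell must represent many solutions for its count to be accurate, but those solutions need not be listed. Signed Cartesian cells attain the variance of independent sampling, up to a polynomial factor, and they keep the structure that exact algorithms exploit. Any future improvement in counting such cells carries over through Theorem 5.2.

Two questions remain open. The first is how far the polynomial overhead can be reduced. The second concerns general CNF formulas. There a two-list cell is an instance of counting orthogonal pairs of vectors, with one coordinate per clause, and we know of no cell exponent below 1.

## Appendix: Proofs

### A.1 Proof of Lemma 4.2

The operator $\mathsf E_c$ fixes $\phi_\beta$ if $c\notin S(\beta)$, and sends it to zero otherwise. Hence
$$\Delta_C\phi_\beta=\begin{cases}(-1)^{|C|}\phi_\beta&\text{if }C\subseteq S(\beta),\\0&\text{otherwise.}\end{cases}$$
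For $\beta=0$, only $C=\emptyset$ contributes to (2), so $H_{\phi_0}=1$.

Let $\beta\ne0$ and $S=S(\beta)$. For $1\le k\le r$, let $P_k$ be the sum of $\prod_{j=1}^k\phi_{\beta^j}(y^j)$ over the $k$-splittings of $\beta$. Put $P_0=0$.

Take $C\subseteq S$ of size $k<r$. Let $\beta^j$ agree with $\beta$ on $I_j$ and vanish elsewhere. Then
$$\phi_\beta(y_C)=\prod_{j=1}^{k+1}\phi_{\beta^j}(y^j).$$
For $j\le k$, the index $\beta^j$ is nonzero and $\max S(\beta^j)=c_j$. There are two cases.

- If $\max S\in C$, then $\beta^{k+1}=0$ and $(\beta^1,\dots,\beta^k)$ is a $k$-splitting.
- If $\max S\notin C$, then $(\beta^1,\dots,\beta^{k+1})$ is a $(k+1)$-splitting.

A splitting is determined by the maxima of the supports of its parts. So every $k$-splitting and every $(k+1)$-splitting arises from exactly one $C$ of size $k$. Therefore
$$H_{\phi_\beta}=\sum_{k=0}^{r-1}(-1)^k(P_k+P_{k+1})=(-1)^{r-1}P_r.\qquad\square$$

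### A.2 Proof of Theorem 4.3

Write $x[c\leftarrow v]$ for $x$ with coordinate $c$ set to $v$. For any function $g$,
$$(\mathsf E_cg-g)(x)=\sum_{v\in\Omega_c}\mu_c(v)\,g(x[c\leftarrow v])-g(x).$$
The terms on the right correspond to the labels $v\in\Omega_c$ and $*$, with the coefficients of Definition 4.1. Expand each factor of $\Delta_C$ in this way. It follows that the patterns with cut set $C$ contribute to (1) the average of $(\Delta_Cf)(y_C)$, where $y^j$ ranges over group $j$ for each $j\le|C|+1$. Averaging over the remaining groups changes nothing. Hence
$$Z=\frac1{s^r}\sum_{a_1,\dots,a_r\in[s]}H_f(x^{1,a_1},\dots,x^{r,a_r}).$$

Put $m_j(\eta)=s^{-1}\sum_{a}\phi_\eta(x^{j,a})$. Since $H_f$ is linear in $f$, Lemma 4.2 gives
$$Z-\rho=(-1)^{r-1}\sum_{\beta\ne0}\hat f(\beta)\sum_{(\beta^1,\dots,\beta^r)}\ \prod_{j=1}^rm_j(\beta^j).\tag{3}$$
For nonzero $\eta$ and $\eta'$, independence of the samples and orthonormality give
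$$\mathsf E[m_j(\eta)]=0,\qquad\mathsf E[m_j(\eta)m_j(\eta')]=[\eta=\eta']/s.$$
The $r$ groups are independent. So each product in (3) has mean zero and second moment $s^{-r}$, and products with different tuples $(\beta^1,\dots,\beta^r)$ are orthogonal. A tuple determines its sum $\beta$, so no tuple occurs twice in (3). Thus $\mathsf E[Z]=\rho$ and
$$\mathsf E|Z-\rho|^2=s^{-r}\sum_{\beta\ne0}\binom{|S(\beta)|-1}{r-1}|\hat f(\beta)|^2.$$
This is the stated formula. The inequality follows from $\binom{k-1}{r-1}\le n^{r-1}$ and $\sum_{k\ge1}W_k=\sigma^2$. $\square$

### A.3 Proof of Theorem 5.2

**(a)** Since $s^r\ge n^{r-1}N$, Theorem 4.3 gives the mean and the variance. Also $s\le2nN^{1/r}$. There are polynomially many cells. Each is built in time $\mathrm{poly}\cdot s$ and counted in time $\mathrm{poly}\cdot s^{\alpha r}$. As $\alpha r\ge1$, the total is $\mathrm{poly}\cdot N^\alpha$.

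**(b)** In stage $k$, a run of the core has variance at most $\rho g\varepsilon^2/64$. By Chebyshev's inequality, its error exceeds $\frac\varepsilon4\sqrt{\rho g}$ with probability at most $1/4$. So the inequality
$$|Y_k-\rho|\le\tfrac\varepsilon4\sqrt{\rho g}\tag{4}$$
fails with probability at most $\delta2^{-k-1}$. With probability at least $1-\delta$, it holds in every stage that is executed. Assume this.

If $g>2\rho$, then $Y_k<g/2+g/4<g$ and the algorithm continues. If $g\le\rho/2$, then $Y_k\ge3\rho/4>g$ and it stops. Since $g$ starts at $1\ge\rho$ and is halved in each stage, the last stage has $\rho/4<g\le2\rho$. There (4) gives $|Y_k-\rho|\le\varepsilon\rho/2$. This is a $(1+\varepsilon)$-approximation, because $1-\varepsilon/2\ge1/(1+\varepsilon)$ for $\varepsilon\le1$.

Every call to the core has $N<256/(\rho\varepsilon^2)$. Some $x$ has $f(x)>0$, so $\rho\ge\mu(x)f(x)\ge2^{-\mathrm{poly}}$. Hence there are polynomially many stages, and each makes at most $\mathrm{poly}\cdot\log(2/\delta)$ calls. Part (a) now gives the time bound. $\square$

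### A.4 Proof of Lemma 5.3

**Pairwise instances.** Take $r=3$, and first let $d=0$. Every factor $\psi_{ij}$ involves at most two of the three intervals. Assign it to one pair of intervals that contains its variables. For $u\in X_1$, $v\in X_2$ and $w\in X_3$, this gives
$$f(u,v,w)=A(u,v)\,B(v,w)\,D(w,u).$$
The three matrices are built in time $O(n^2s^2)$. Then $\mathsf{Cnt}(K)=\operatorname{tr}(ABD)$ is computed in time $O(s^{\omega+3\gamma})$.

For $d>0$, consider the polynomial
$$G(z_1,\dots,z_d)=\sum_{x\in K}\ \prod_{i\le j}\Big(\psi_{ij}(x_i,x_j)\prod_{e=1}^dz_e^{Q_{e,ij}(x_i,x_j)}\Big).$$
It has degree at most $|F|$ in each variable, because the tables are written in unary. Its value at any fixed point is a cell count with $d=0$. Evaluate it on $\{1,\dots,|F|+1\}^d$ and interpolate. Then add the coefficients of the monomials whose exponent of $z_e$ is at most $\theta_e$ for every $e$.

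**Linear instances.** Take $r=2$. Give each $u\in X_1$ the vector of its partial sums, one for each constraint. Give each $v\in X_2$ the vector of right-hand sides minus its partial sums. Reduce the coordinates of modular equations by their moduli. Then $(u,v)$ is a solution exactly when the two vectors agree on the equation coordinates and the vector of $u$ is at most that of $v$ on every inequality coordinate.

Group the entries by sorting on the equation coordinates. In a group of $\ell$ entries, we count the pairs that satisfy the $d$ inequalities as in [4]. For $d=0$, multiply the numbers of entries from the two lists. Otherwise, sort by the last coordinate, putting entries of $X_1$ first in ties, and split the order in half. Pairs within a half are counted recursively. A pair across the halves satisfies the last inequality exactly when $u$ lies in the first half, so these pairs form a problem with $d-1$ inequalities. Hence
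$$T_d(\ell)\le2T_d(\lceil\ell/2\rceil)+T_{d-1}(\ell)+O(\ell\log\ell).$$
Summing over the groups gives time $\mathrm{poly}\cdot s\log^{d+1}(2s)\le\mathrm{poly}\cdot s^{1+2\gamma}$. $\square$

### A.5 Proof of Corollary 5.5

We apply Lemma 5.3 with $\gamma/2$ in place of $\gamma$.

**(a)** Here $\sigma^2\le1$. Run the core with $N=8/\varepsilon^2$. The real part of the output has error at most $\varepsilon/\sqrt2$ with probability at least $3/4$, and so does the imaginary part. Take the median of each part over $O(\log(2/\delta))$ runs.

**(b)** The event is a union of $m\le n^2q^2$ terms $T_k$ of the form $x_i=v\wedge x_j=v'$. If $m=0$, return zero. Otherwise put
$$p_k=\Pr[T_k],\qquad\rho_k=\Pr[\neg T_1\wedge\dots\wedge\neg T_{k-1}\mid T_k].$$
The required probability is $p=\sum_kp_k\rho_k$, and $p_k\le p$ for all $k$.

Conditioning on $T_k$ replaces two domains by singletons. So $\rho_k$ is the mean of a $\{0,1\}$-valued pairwise instance. Estimate the $\rho_k$ by independent runs $Z_k$ of the core with $N=16m/\varepsilon^2$. Then $\sum_kp_kZ_k$ has mean $p$ and variance at most $mp^2/N=\varepsilon^2p^2/16$. It is within $\varepsilon p/2$ of $p$ with probability at least $3/4$. Take a median.

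**(c)** We use Dyer's rounding [13]. Delete every item with $a_{ei}>b_e$ for some $e$, since no solution contains it. Then delete the constraints with $b_e=0$, which have become trivial. If no item remains, the answer is 1. Otherwise let $n$ be the number of remaining items and $U$ the solution set. Define
$$a'_{ei}=\lfloor n^2a_{ei}/b_e\rfloor,\qquad U'=\Big\{x:\sum_ia'_{ei}x_i\le n^2\text{ for all }e\Big\}.$$

*The relaxation is not much larger.* Clearly $U\subseteq U'$. Every $x\in U'$ satisfies $\sum_ia_{ei}x_i\le b_e+b_e/n$. If $x$ violates constraint $e$, it contains an item with $a_{ei}>b_e/n$, and removing that item repairs the constraint. Removing items never violates another constraint. So every member of $U'$ arises from a member of $U$ by adding at most $d$ items, and $|U'|\le(n+1)^d|U|$.

*Sampling the relaxation from independent variables.* A *state* $z$ is a vector of rounded partial sums, with entries in $\{0,\dots,n^2\}$. Let $M_i(z)\ge1$ be the number of choices of $x_{i+1},\dots,x_n$ that keep all entries at most $n^2$, starting from $z$. Dynamic programming computes all these numbers in polynomial time, including $|U'|=M_0(0)$.

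Take independent uniform $u_1,\dots,u_n\in[0,1)$ and start in state $0$. In state $z$, set $x_i=0$ if $u_i<M_i(z)/M_{i-1}(z)$ and $x_i=1$ otherwise, and update the state. The transition probabilities telescope, so the result $x(u)$ is uniform on $U'$.

For each $i$, the thresholds $M_i(z)/M_{i-1}(z)$ divide $[0,1)$ into polynomially many intervals, and only the interval containing $u_i$ matters. Let $\Omega_i$ be the set of these intervals of positive length, with their lengths as probabilities. Put $f(u)=[x(u)\in U]$. This instance has polynomial size, and
$$\rho=|U|/|U'|\ge(n+1)^{-d}.$$

*Counting a cell.* Consider a $(2,s)$-cell of this instance. For each state $z$, decode the entries of the first list that end in $z$, and decode all entries of the second list starting from $z$. Counting the decoded pairs that lie in $U$ is a cell count for a linear instance. The sum over the polynomially many states is the required count. So these instances have cell exponent $1/2+\gamma/2$. Apply Theorem 5.2(b) and multiply the result by $|U'|$. $\square$

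### A.6 Proof of Proposition 6.1

Let $J$ be the least positive integer with $(er)^J\ge(Ps)^\gamma$. Then $J\le1+\ln(Ps)$, so $rJ\le n$. Moreover,
$$(er)^J\le er\,(Ps)^\gamma,\qquad q^J\ge2(er)^JPs.\tag{5}$$

Choose a uniform $J$-subset $S$ of $[rJ]$. For $i\in S$, let the values of $\psi_i$ be independent uniform signs. For $i\notin S$, let $\psi_i=1$. Averaging over the signs gives $\mathsf E_\psi[f(x)f(y)]=[x_S=y_S]$. Write $\nu_S$ for the marginal of $\nu$ on $S$, viewed as a vector. For fixed $\nu$ and $S$, the mean squared error over the signs is therefore
$$\sum_{z\in[q]^S}(\nu_S(z)-q^{-J})^2=\|\nu_S\|_2^2-q^{-J}.$$

Write $\nu=\sum_p\lambda_p\nu^p$. Nonnegativity gives $\|\nu_S\|_2^2\ge\sum_p\lambda_p^2\|\nu^p_S\|_2^2$. Some block of $\nu^p$ contains at least $J$ elements of $[rJ]$. So $S$ lies inside one block with probability at least $\binom{rJ}{J}^{-1}\ge(er)^{-J}$. In that case $\nu^p_S$ has at most $s$ atoms, and $\|\nu_S^p\|_2^2\ge1/s$. Also $\sum_p\lambda_p^2\ge1/P$.

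By (5), the squared error averaged over $\nu$, $S$ and the signs is at least
$$\frac{(er)^{-J}}{Ps}-q^{-J}\ \ge\ \frac{(er)^{-J}}{2Ps}\ \ge\ \frac{(Ps)^{-1-\gamma}}{2er}.$$
Some fixed choice of $S$ and the signs attains at least this average. $\square$

### A.7 Proof of Proposition 6.2

**(a)** Given an $(r,s)$-cell, create a vertex for each list entry. Join $h$ entries from distinct lists by an edge if they satisfy every constraint whose variables they cover. Each constraint involves at most $h$ lists. So the $r$-cliques correspond exactly to the solutions in the cell, counted with multiplicity. The hypergraph has at most $rs$ vertices and is built in time $\mathrm{poly}\cdot s^h\le\mathrm{poly}\cdot s^{\alpha r}$.

**(b)** Add a disjoint $k$-clique to the given hypergraph. Take $k$ variables, each uniform on the $\ell+k$ vertices, and require every $h$ of them to form an edge. For fixed $k$, this instance has size $O(\ell^{h+1})$ and density at least $(\ell+k)^{-k}$. It has exactly $k!$ solutions if the original hypergraph has no $k$-clique, and at least $2\cdot k!$ otherwise.

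Run the assumed algorithm with $\varepsilon=\delta=1/3$, and stop it at its time bound for density $(\ell+k)^{-k}$. With probability at least $2/3$, the estimated number of solutions is at most $\frac43k!$ in the first case and at least $\frac32k!$ in the second. The running time is $O(\ell^{\alpha k+b})$, where $b$ depends only on $h$ and the assumed algorithm. $\square$
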